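# The Greedification–Stability Tradeoff in Value Improved Actor Critic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-Improved Actor Critic (VIAC) algorithms train the critic on a policy that is greedier than the actor. In experiments a moderate amount of extra greediness helps and a large amount hurts, but existing theory shows only that convergence is preserved. We characterize this tradeoff for the natural policy gradient actor in discounted MDPs with general state and action spaces. The critic is only assumed to have small regression error on the actions that the actor currently takes.

Let $H$ be the effective horizon and $p$ the initial probability of near-optimal actions. With Best-of-$N$ value improvement, the largest regression error that the algorithm tolerates is, up to factors polynomial in the problem parameters,
$$\Big(N+\exp\Big[(H-1)\sum_{j\ge N}\tfrac{(1-p)^j}{j}\Big]\Big)^{-1}.$$
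Standard actor critic ($N=1$) therefore needs an exponentially accurate critic, whatever its step size. A greedy critic ($N=\infty$) tolerates no error. At $N\approx \log(H)/p$, polynomial accuracy suffices. The formula follows from upper and lower bounds for all coherent operators, including the expectile. We also determine the worst-case speedup that value improvement gives a slow actor, and show that softmax value improvement needs exponential accuracy at every temperature.

## 1 Introduction

An Actor Critic (AC) algorithm alternates between fitting a critic to data from the acting policy and moving that policy toward the actions the critic prefers. Oren et al. (2025) proposed to let the critic evaluate a separately greedified policy, a step they call *value improvement*. They proved convergence in finite-horizon MDPs with exact Bellman updates. They also observed that performance first rises and then falls as the evaluated policy becomes greedier.

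Their convergence theorem holds equally with no value improvement and with the greedy operator. It therefore does not say whether value improvement is provably useful, how much of it to use, or which operator should supply it.

We address these questions through the guarantee that regression provides: a small mean squared error on the training distribution. The actor generates that distribution, so learning can fail in two ways.

* **Overestimation.** A very greedy critic bootstraps from rare actions, whose values the data do not constrain.
* **Collapse.** An insufficiently greedy critic undervalues an optimal action until the actor has learned what to do afterwards. By then the action may have vanished from the data. A smaller step size does not help, because it slows both processes equally.

Our main result (Theorem 3) is that, for a broad class of operators, these are the only two obstacles. Both are determined by one scalar function: the value the operator assigns to a Bernoulli reward. The lower bounds use MDPs with at most three states. The performance guarantee allows arbitrary function approximation and holds for the last iterate of the acting policy. To our knowledge, this is the first proof that an intermediate amount of value improvement can be exponentially better than both extremes.

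## 2 Background

We consider an MDP with standard Borel state and action spaces, transition kernel $P$, mean reward $r\in[0,1]$, start distribution $\nu_0$ and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ and
$$\mathcal Tv(s,a)=r(s,a)+\gamma Pv(s,a),\qquad Pv(s,a)=\int v(s')\,P(ds'|s,a).$$
The optimal values satisfy $Q^*=\mathcal TV^*\le V^*$. The objective is $J(\pi)=\nu_0(V^\pi)$, with optimum $J^*$. We assume that $V^*$ and the iterates below are measurable, which is automatic in countable spaces.

**Value improvement.** At a single state, an operator $\mathcal I_2$ maps an action distribution $\pi$ and action values $q$ to a greedier distribution. Let $\rho(\pi,q)$ be the mean of $q$ under that distribution.

**Definition 1 (Coherent operator).** The operator is *coherent* if $\rho(\pi,q)=\rho(X)$ for $X=q(a)$, $a\sim\pi$, where $\rho$ is a functional of the law of a bounded random variable such that:

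1. $X\le Y$ implies $\rho(X)\le\rho(Y)$;
2. $\rho(cX+c')=c\rho(X)+c'$ for $c\ge0$ and $c'\in\mathbb R$;
3. $\rho(X+Y)\le\rho(X)+\rho(Y)$.

These are the axioms of law-invariant coherent risk measures (Artzner et al., 1999), applied to the choice of action only. They hold for the identity operator (the mean), Best-of-$N$ (the expected maximum of $N$ independent draws) and the greedy operator (the essential supremum). They also hold for the $\tau$-expectile with $\tau\ge1/2$ (Bellini et al., 2014), which is the implicit operator of Kostrikov et al. (2022).

**The algorithm.** We study Algorithm 2 of Oren et al. (2025) with one Bellman update per iteration, carried out by regression. The actor uses their operator $\mathcal I_{gmz}$ with a linear transformation. This is also the natural policy gradient update (Kakade, 2001; Agarwal et al., 2021).

> **Algorithm 1: Fitted Value-Improved Actor Critic**
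>
> Given $\pi_0$, a state distribution $\mu$ and a step size $\eta>0$, set $v_0=0$. For $t=1,\dots,T$:
>
> 1. Fit $q_t:\mathcal S\times\mathcal A\to[0,H]$ to the target $y_t=\mathcal Tv_{t-1}$, using $s\sim\mu$ and $a\sim\pi_{t-1}(s)$.
> 2. Policy improvement: $\pi_t(da|s)\propto\pi_{t-1}(da|s)\,e^{\eta q_t(s,a)}$.
> 3. Value improvement: $v_t(s)=\rho(\pi_t(s),q_t(s,\cdot))$.

**Definition 2 (Accuracy).** The critic is *$\delta$-accurate* if, for every $t$,
$$\mathbb E\iint (q_t-y_t)^2\,\pi_{t-1}(da|s)\,\mu(ds)\le\delta .$$
The expectation is over the randomness of the run. Errors may be biased and dependent across iterations.

**Definition 3 (Coverage).** A problem is *$(p,\zeta,C)$-covered* if:

1. at every state, $\pi_0(s)$ gives probability at least $p$ to $G_s=\{a:Q^*(s,a)\ge V^*(s)-\zeta\}$;
2. $\nu\le C\mu$ for every *reachable* $\nu$, that is, every state distribution obtained from $\nu_0$ by following a finite sequence of policies.

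The second condition is the usual concentrability condition (Munos and Szepesvári, 2008), imposed on states only. Nothing is assumed about the actions covered by later policies.

## 3 The Greedification–Stability Tradeoff

**Definition 4 (Profile).** The *profile* of a coherent operator is $g(u)=\rho(\mathrm{Bernoulli}(u))$. Set
$$\varphi(p)=\int_p^1\frac{1-g(u)}{u(1-u)}\,du,\qquad \Lambda=(H-1)\,\varphi(p),\qquad b(x)=\sup\{u\in[0,1]:g(u)\le x\}.$$

**Intuition.** If the actor takes the better of two actions with probability $u$, the evaluated policy takes it with probability $g(u)\ge u$. The number $b(x)$ is the largest probability that an overestimated action can have while receiving weight at most $x$ in the target. The number $\Lambda$ measures how far the critic can mislead the actor while the actor is still learning. Greedier operators have smaller $\Lambda$, which helps, and smaller $b$, which hurts.

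Our first result makes the meaning of $\Lambda$ precise. An actor given $Q^*$ from the start would play $\pi_T\propto\pi_0e^{\eta TQ^*}$. For a slow actor, $\Lambda$ is the worst-case lag of the logits behind this ideal.

**Theorem 1 (Acceleration).** *Let the operator be coherent and the critic exact, so that $q_t=y_t$.*

*(i) If $\pi_0$ gives probability at least $p$ to optimal actions at every state, then for all $T$,*
$$\pi_T\propto\pi_0\exp(\eta TQ^*-L_T),\qquad 0\le L_T:=\eta\sum_{t=1}^T(Q^*-q_t)\le\Lambda+\eta H^2 .$$
*If all suboptimal actions have gap $V^*-Q^*\ge\Delta$, then $J^*-J(\pi_T)\le\epsilon$ whenever*
$$T\ge\frac{\Lambda+\eta H^2+\log(H^2/(p\epsilon))}{\eta\Delta}.$$

*(ii) For $H\ge8$, $p\le1/2$ and $\Delta\le1/H$, there is a three-state MDP satisfying these hypotheses with the following properties for every $\eta$. The limiting lags of two actions at one state differ by at least $\Lambda$. Moreover, $J^*-J(\pi_T)\ge\Delta/2$ for all $T\le(\Lambda-\log 3H)/(\eta\Delta)$.*

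**Proof sketch.** At each state, $\varphi(\pi_t(G_s|s))$ is a potential whose decrease pays for the shortfall of the evaluated policy. Discounting sums these payments to $\Lambda$. For the converse, we place a state that pays the full amount behind the optimal action. See Appendices A.2 and A.4.

Without value improvement, $\Lambda=(H-1)\log(1/p)$. For a slow actor, with $\eta\le H^{-2}$, an operator with $\Lambda\le1$ thus replaces a factor $H$ in the iteration count by a logarithm.

The lag is measured in logits, so its effect on the data is exponential. The next theorem controls that effect when the critic is inexact.

**Theorem 2 (Stability).** *Let the operator be coherent, the problem $(p,\zeta,C)$-covered, the critic $\delta$-accurate and $\eta\le H^{-2}$. Suppose that $\xi,\alpha>0$ satisfy*
$$Hg(\alpha)\le\xi,\qquad \alpha\le\frac{p\,e^{-\Lambda-2}}{2HT}.\tag{1}$$
*Then*
$$\mathbb E[J^*-J(\pi_T)]\le H^2\zeta+\frac{H\,(H\log(1/p)+3)}{\eta T}+9H^3T\xi+\frac{6CH^4T^2\delta}{\xi^2\alpha}.$$

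**Proof sketch.** Accuracy and coverage depend on each other. Good actions are estimated well only while they remain likely, and they remain likely only while they are estimated well. In addition, the error is small only on average over states. Some states may therefore fail permanently, which can give their predecessors a lag that grows linearly in time.

We replace $V^*$ by a slightly lower target that accounts for the failed states. Until a state reaches its target, the potential argument shows that most of its good actions keep at least a fraction $e^{-\Lambda-2}$ of their initial probability. After it reaches the target, approximate monotonicity keeps its value high, and coverage is no longer needed. See Appendix A.3.

Both conditions in (1) reflect real failures. To state this, we define the largest error that the algorithm can withstand.

**Definition 5 (Tolerance).** Fix $H,p,C,\epsilon$ and an operator. Call $\delta\in[0,1]$ *tolerated* if some $\eta$ and $T$ give $\mathbb E[J^*-J(\pi_T)]\le\epsilon$ for every $(p,\epsilon/(4H^2),C)$-covered problem and every $\delta$-accurate critic. The *tolerance* $\delta^*$ is the supremum of the tolerated values, with $\sup\emptyset=0$.

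**Theorem 3 (The tradeoff).** *Let $H\ge8$, $p\le1/2$, $C\ge3$ and $\epsilon\le1/(4H)$. There is a universal constant $c$ such that, with $K=(CH/(p\epsilon))^c$, every coherent operator satisfies*
$$\frac1K\min\big\{e^{-\Lambda},\ b(1/K)\big\}\ \le\ \delta^*\ \le\ \min\big\{3H^3e^{-\Lambda},\ b(8\epsilon)\big\}.$$
*The left side, when positive, is tolerated with $T\le K$. For any $\delta$ above the right side, there is a single MDP, with at most three states and two actions, on which some $\delta$-accurate critic defeats each choice of $\eta$ and $T$.*

**Proof sketch.** The left inequality follows from Theorem 2. For the first term on the right, the MDP of Theorem 1(ii) drives the optimal action to probability at most $3He^{-\Lambda}$. After that, an accurate critic is free to ignore the action. For the second term, errors of alternating sign on a rare action cancel in the actor but accumulate in the critic. See Appendices A.3–A.5.

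In the collapse example the critic prefers the wrong action at every iteration. Greedifying the policy only at test time therefore does not repair the failure.

## 4 Consequences for Value Improved Actor Critic Algorithms

We keep the parameter range of Theorem 3. Let $\kappa=\tau/(1-\tau)$. The following entries come from Definition 4 by direct integration, and the last column holds for $x\le1/2$.

| Operator | $g(u)$ | $\varphi(p)$ | $b(x)$ |
|---|---|---|---|
| Identity | $u$ | $\log(1/p)$ | $x$ |
| Best-of-$N$ | $1-(1-u)^N$ | $\sum_{j\ge N}(1-p)^j/j$ | in $[x/N,\,2x/N]$ |
| $\tau$-expectile | $\frac{\kappa u}{1-u+\kappa u}$ | $\log\big(1+\frac{1-p}{\kappa p}\big)$ | in $[x/\kappa,\,2x/\kappa]$ |
| Greedy | $\mathbb 1\{u>0\}$ | $0$ | $0$ |

**Corollary 1 (Intermediate greediness is best).** *The greedy operator has $\delta^*=0$. Up to factors polynomial in $C,H,1/p,1/\epsilon$ and independent of $N$ and $\tau$,*
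$$\frac1{\delta^*_{\rm identity}}\asymp p^{-(H-1)},\qquad \frac1{\delta^*_{\rm BoN}}\asymp N+\exp\Big[(H-1)\sum_{j\ge N}\frac{(1-p)^j}{j}\Big],$$
$$\frac1{\delta^*_{\rm expectile}}\asymp\kappa+\Big(1+\frac{1-p}{\kappa p}\Big)^{H-1}.$$

Taking $N=\lceil\log(H)/p\rceil$ or $\kappa=H/p$ gives $\Lambda\le1$, and hence inverse-polynomial tolerance. For example, with $\gamma=0.99$ and $p=0.05$, Best-of-64 reduces $\Lambda$ from about $297$ to less than $1.2$.

Even mild value improvement gains an exponential factor. At $p=1/2$, the expectile changes the exponential term from $2^{H-1}$ to $(1/\tau)^{H-1}$.

**The choice of operator.** One could instead reuse the actor's own operator, and evaluate the policy proportional to $\pi e^{\lambda q}$. This operator is not coherent, because its greediness depends on the scale of $q$.

**Corollary 2 (Softmax improvement is not enough).** *For every $\lambda\ge0$, softmax value improvement has $\delta^*\le3H^3e^{-0.3(H-1)}$.*

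A small $\lambda$ fails to resolve small action gaps, while a large $\lambda$ amplifies large errors on rare actions. The proof is in Appendix A.6.

**Sample complexity.** Collapse also occurs with ordinary least squares. Suppose that $r$ is known and that $Pv$ lies in the span of $d$ given features for every bounded measurable $v$. The *least-squares critic* regresses $\gamma v_{t-1}(s')$ on the features using fresh samples, takes the minimum-norm solution, clips it to $[0,\gamma H]$ and adds $r$.

**Corollary 3 (An exponential separation in samples).**

*(i) With $N=\lceil\log(H)/p\rceil$ or $\kappa=H/p$, Algorithm 1 with the least-squares critic attains $\mathbb E[J^*-J(\pi_T)]\le\epsilon$ on every such $(p,\epsilon/(4H^2),C)$-covered problem using $\mathrm{poly}(d,C,H,1/p,1/\epsilon)$ samples.*

*(ii) There is such a problem, with three states and $d=3$, on which the following holds for every coherent operator and every $\eta$. Suppose that each iteration draws $n$ actions at every state, where $1\le n\le e^\Lambda/(24H)$. Then, with probability at least $1/2$, no iterate is ever $\epsilon$-optimal.*

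Without value improvement, the threshold in (ii) is $p^{-(H-1)}/(24H)$. The proof is in Appendix A.6.

## 5 Related Work

VIAC and its finite-horizon convergence theory are due to Oren et al. (2025). Oren et al. (2026) derive an uncertainty-aware actor update and prove its convergence under vanishing Gaussian noise. Ghasemipour et al. (2021) introduced the Best-of-$N$ backup. They bound the suboptimality of its exact fixed point for a *fixed* proposal policy, and note that a large $N$ exposes estimation errors. Kostrikov et al. (2022) use the expectile with a fixed behavior policy. Huang et al. (2025) analyze coverage and overoptimization for Best-of-$N$ in a one-step problem. Collapse cannot occur when the proposal is fixed, whereas in our setting the proposal and the data both move with the actor.

The closest work on collapse is that of Li and Lan (2023). For tabular mirror descent with a truncated on-policy Monte Carlo critic, they bound the probability of optimal actions from below. Their sample complexity upper bound is exponential in the horizon for the KL divergence and polynomial for the Tsallis divergence. They also treat the KL actor with a specially constructed estimator. Hu et al. (2022) use a related implicit-bias argument. The idea of maintaining coverage of optimal actions by induction comes from these works. We identify the exact exponent for every coherent operator, prove that it cannot be improved under a regression guarantee, and remove it by changing only the backup.

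Analyzing an MDP through one exponential-weights learner per state goes back to Even-Dar et al. (2009). Mirror descent with one-step critics is studied by Liu et al. (2025), and single-loop actor critic by Hamza and Chen (2026). Their sample complexity bounds use a generative model or a separate behavior policy, and Agarwal et al. (2021) use exploratory state-action restarts. These mechanisms supply action coverage from outside the actor, so our lower bounds do not apply to them.

## 6 Conclusions

For the natural policy gradient actor, a coherent operator's profile determines both how much it accelerates learning and, up to polynomial changes in the parameters, how much critic error it tolerates. Too little greediness is itself a source of instability, and a slower actor does not cure it. Best-of-$N$ and the expectile each have an intermediate range in which both collapse and overestimation are controlled.

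These are worst-case results for an exact actor update, on-policy actions and covered states. The polynomial $K$ is large and has not been optimized. The collapse bound is also proved for least squares, while the overestimation bound is proved only in the error model of Definition 2.

## A Proofs

Write $\pi q$ for the mean of $q$ under $\pi$. We use the performance difference identity
$$J^*-J(\pi)=\sum_{j\ge0}\gamma^j\nu_j(V^*-\pi Q^*),\tag{2}$$
where $\nu_j$ is the state distribution at time $j$ under $\pi$. It follows by iterating $V^*-V^\pi=(V^*-\pi Q^*)+\gamma P^\pi(V^*-V^\pi)$.

### A.1 Coherent operators at a single state

The first lemma collects standard properties of coherent functionals.

**Lemma 1.** *Let $\rho$ be coherent.*

*(a) $\rho(X)\ge\mathbb EX$. The profile is nondecreasing and $u\le g(u)\le1$.*

*(b) If $\Pr(G)=u\in(0,1)$, then $\rho(X)\ge g(u)\,\mathbb E[X|G]+(1-g(u))\,\mathbb E[X|G^c]$.*

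*(c) If $\pi'\propto\pi e^{\eta q}$, then $\rho(\pi',q)\ge\rho(\pi,q)$.*

*(d) If $|X-Y|\le H$ and $\Pr(|X-Y|>\xi)\le\alpha$, then $|\rho(X)-\rho(Y)|\le\xi+Hg(\alpha)$.*

*Proof.* By quantile coupling, $\rho$ respects first-order stochastic dominance. This shows that $g$ is nondecreasing. It also gives (c), since reweighting by an increasing function of $q$ makes $q$ stochastically larger.

Let $I=\mathbb 1_G$, let $F_I^{-1}$ be the quantile function of $X$ given $I$, and let $U$ be an independent uniform variable. For $j=0,\dots,k-1$, the variable $F_I^{-1}((U+j/k)\bmod1)$ has the law of $X$. By axioms 2 and 3, the average $\bar X$ of these variables satisfies $\rho(\bar X)\le\rho(X)$.

This average is a Riemann sum of a monotone function, so it is within $2\|X\|_\infty/k$ of $Y=\mathbb E[X|I]$. Letting $k\to\infty$ gives $\rho(X)\ge\rho(Y)$. Taking $G$ to be the whole space proves $\rho(X)\ge\mathbb EX$, and the rest of (a) follows.

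Write $Y=c'+cI$. If $c\ge0$, then $\rho(Y)=c'+cg(u)$. If $c<0$, then $\rho(Y)\ge c'+cu\ge c'+cg(u)$. This proves (b).

For (d), apply the axioms to $X\le Y+\xi+H\mathbb 1\{|X-Y|>\xi\}$, and then exchange $X$ and $Y$. ∎

Define $m(x)=1-g(1/(1+e^{-x}))$. This function is nonincreasing, and
$$0\le m(x)\le e^{-x},\qquad \varphi(u)=\int_{\operatorname{logit}u}^\infty m(x)\,dx\le\log(1/u).\tag{3}$$

**Lemma 2 (Potential).** *Fix a state and an action set $G$ with $\pi_0(G)\ge p$. For arbitrary critics $q_1,\dots,q_n$, the iterates of Algorithm 1 satisfy*
$$\log\mathbb E_{\pi_0}\big[e^{\eta\sum_{t\le n}q_t}\,\big|\,G\big]\le\eta\sum_{t=1}^nv_t+\varphi(p),\tag{4}$$
$$\log\mathbb E_{\pi_0}\big[e^{\eta\sum_{t\le n}q_t}\big]\le\eta\sum_{t=1}^n\pi_tq_t.\tag{5}$$

*Proof.* For a set $E$ of positive probability, put $\ell_t(E)=\log\mathbb E_{\pi_{t-1}}[e^{\eta q_t}|E]$. The sum $\sum_{t\le n}\ell_t(E)$ telescopes to $\log\mathbb E_{\pi_0}[e^{\eta\sum_{t\le n}q_t}|E]$. By Jensen's inequality,
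$$\ell_t(E)=-\log\mathbb E_{\pi_t}[e^{-\eta q_t}|E]\le\eta\,\mathbb E_{\pi_t}[q_t|E].$$
Taking $E=\mathcal A$ proves (5). With Lemma 1(a), it also proves (4) when $\pi_0(G)=1$.

Otherwise let $x_t=\operatorname{logit}\pi_t(G)$, so that $x_t-x_{t-1}=\ell_t(G)-\ell_t(G^c)$. By Lemma 1(b) and the last display,
$$\eta v_t\ge(1-m(x_t))\,\ell_t(G)+m(x_t)\,\ell_t(G^c)=\ell_t(G)-m(x_t)(x_t-x_{t-1}).$$
Since $m$ is nonincreasing, $m(x_t)(x_t-x_{t-1})\le\int_{x_{t-1}}^{x_t}m$ for either sign of the increment. Summing over $t$ and using $\int_{x_0}^{x_n}m\le\varphi(p)$ proves (4). ∎

### A.2 Theorem 1(i): the lag is at most $\Lambda+\eta H^2$

By induction, $v_t\le V^*$ and $q_t\le Q^*$, so $L_T\ge0$. Let $\bar L_T=\sup L_T$, with $\bar L_0=0$. On optimal actions, $\eta\sum_{t\le T}q_t\ge\eta TV^*-\bar L_T$. Hence (4) gives, at every state,
$$\eta\sum_{t=1}^T(V^*-v_t)\le\varphi(p)+\bar L_T.$$
Since $L_{T+1}=\gamma P\big[\eta\sum_{t=0}^T(V^*-v_t)\big]$, we obtain $\bar L_{T+1}\le\gamma(\eta H+\varphi(p)+\bar L_T)$. Using $\gamma H=H-1$,
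$$\bar L_T\le\gamma H(\eta H+\varphi(p))\le\Lambda+\eta H^2.$$
Under the gap condition, $\pi_T$ therefore gives suboptimal actions probability at most $p^{-1}\exp(\Lambda+\eta H^2-\eta T\Delta)$. By (2), its suboptimality is at most $H^2$ times this quantity. ∎

### A.3 Theorem 2 and the left inequality of Theorem 3

We fix a realization of the run and take expectations only at the end. Each $\pi_t(s)$ is equivalent to $\pi_0(s)$, and inequalities over actions are meant almost everywhere.

For a bounded function $f$ on states, define
$$\bar Pf(s)=\operatorname*{ess\,sup}_{a\sim\pi_0(s)}Pf(s,a),\qquad \|f\|=\sup_{\nu\text{ reachable}}\nu(|f|)\le C\mu(|f|).$$
For $f\ge0$ we have $\|\bar Pf\|\le\|f\|$. To see this, follow for one step the policy $\pi_0$ conditioned on $\{a:Pf\ge\bar Pf-\epsilon'\}$, and let $\epsilon'\to0$.

The map $\gamma\bar P$ is a monotone sup-norm contraction. So for bounded $f\ge0$, the equation $F=f+\gamma\bar PF$ has a unique bounded solution. It satisfies $F\ge f$ and $\|F\|\le H\|f\|$.

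**Step 1: Clean states.** Let $W_t(s)=\{a:|q_t-y_t|>\xi\}$. Call $s$ *clean* if $\pi_{t-1}(W_t(s)|s)\le\alpha/3$ for all $t\le T$, and let $\chi$ be the indicator of the other states. Markov's inequality gives
$$\chi\le\frac{3}{\xi^2\alpha}\sum_{t\le T}\pi_{t-1}(q_t-y_t)^2,\qquad\text{so}\qquad \mathbb E\|\chi\|\le\frac{3CT\delta}{\xi^2\alpha}.\tag{6}$$
Since $\eta H\le1$, we have $\pi_t\le3\pi_{t-1}$. At a clean state, Lemma 1(d) and (1) therefore give
$$|\rho(\pi,q_t)-\rho(\pi,y_t)|\le2\xi\qquad\text{for }\pi\in\{\pi_{t-1},\pi_t\}.\tag{7}$$
The same bound holds with the mean in place of $\rho$, because $\alpha\le g(\alpha)$.

**Step 2: Approximate monotonicity.** Put $\bar v_t=\pi_tq_t\le v_t$, and let $D$ solve
$$D=4\xi+H\chi+\gamma\bar PD.$$
We claim that, at all states and for all indices up to $T$,
$$v_t\le V^*+D\quad(t\ge0),\qquad v_{t+1}\ge v_t-D\quad(t\ge0),\qquad \bar v_{t+1}\ge\bar v_t-D\quad(t\ge1).\tag{8}$$
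At states that are not clean, $D\ge H$ and there is nothing to prove. The first two claims hold at $t=0$ because $v_0=0$.

For $t\ge1$, induction gives $y_t\le Q^*+\gamma\bar PD$ and $y_{t+1}\ge y_t-\gamma\bar PD$. At a clean state, the first inequality and (7) give $v_t\le V^*+D$. The second, with Lemma 1(c) and (7), gives
$$v_{t+1}\ge\rho(\pi_t,q_{t+1})\ge\rho(\pi_t,y_{t+1})-2\xi\ge\rho(\pi_t,y_t)-\gamma\bar PD-2\xi\ge v_t-D.$$
The same chain with the mean in place of $\rho$ proves the third claim.

**Step 3: Lowered targets.** Let $w$ solve $w=\zeta+\xi+TD+\gamma\bar Pw$, and set
$$V_-=V^*-w,\qquad V_+=V_-+TD,\qquad e_t=\max\{V_--v_t,0\}.$$
Then $e_0\le H$. At states that are not clean, $w\ge H$, so $e_t=0$ for all $t$.

For $a\in G_s\setminus W_t(s)$, the inequality $v_{t-1}\ge V^*-w-e_{t-1}$ gives
$$q_t(s,a)\ge Q^*(s,a)-\gamma\bar Pw(s)-\gamma Pe_{t-1}(s,a)-\xi\ge V_+(s)-\gamma Pe_{t-1}(s,a).\tag{9}$$
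Define the constants
$$\Lambda'=\Lambda+\gamma\eta H^2+\gamma\le\Lambda+2,\qquad M=\Lambda'+\varphi(p)+1/H.$$
They satisfy $\Lambda'=\gamma(\eta H+M)$.

**Step 4: Good actions survive until the target is reached.**

*Claim.* Let $1\le n\le T$, and suppose that $\eta\sum_{t=1}^{n-1}e_t\le M$ at all states. If $s$ is clean and $\bar v_t(s)<V_+(s)$ for $1\le t<n$, then at $s$,
$$\log\mathbb E_{\pi_0}\big[e^{\eta\sum_{t\le n}q_t}\,\big|\,G_s\big]\ge\eta nV_+-\Lambda'-1/H.\tag{10}$$

To prove it, let $G^i=G_s\setminus(W_1\cup\dots\cup W_i)$, with $G^0=G_s$. For $i\le n$, summing (9) gives
$$\eta\sum_{t\le i}q_t\ge\eta iV_+-\gamma(\eta H+M)=\eta iV_+-\Lambda'\qquad\text{on }G^i.\tag{11}$$
For $i<n$, (5) bounds the normalizer $\mathbb E_{\pi_0}[e^{\eta\sum_{t\le i}q_t}]$ by $e^{\eta iV_+}$. Hence $d\pi_i/d\pi_0\ge e^{-\Lambda'}$ on $G^i$, and
$$\pi_0(G^i\setminus G^{i+1})\le e^{\Lambda'}\pi_i(W_{i+1})\le e^{\Lambda'}\alpha\le\frac p{2HT}.$$
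Summing over $i<n$ gives $\pi_0(G^n)\ge(1-\frac1{2H})\pi_0(G_s)\ge e^{-1/H}\pi_0(G_s)$. Together with (11) for $i=n$, this proves (10).

**Step 5: The total shortfall is bounded.** We show by induction on $k\le T$ that $\eta\sum_{t=1}^ke_t\le M$ at all states. The case $k=0$ is trivial, and only clean states need an argument.

Fix a clean state. Let $n\le k$ be the largest integer such that $v_t<V_+$ for all $1\le t\le n$. If $n<k$, then $v_{n+1}\ge V_+$. By (8), $v_t\ge V_+-TD=V_-$ for $n<t\le k$, so $e_t=0$ for these $t$. This settles the case $n=0$.

If $n\ge1$, Step 4 applies, by the induction hypothesis and $\bar v_t\le v_t$. Combining (10) with (4) gives
$$\eta\sum_{t=1}^ke_t\le\eta\sum_{t=1}^n(V_+-v_t)\le\Lambda'+1/H+\varphi(p)=M.$$

**Step 6: The acting policy.** Let $\beta=(H\log(1/p)+3)/(\eta T)$. We first show that at each clean state, some $1\le t\le T$ has $\bar v_t\ge V_+-\beta$.

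This is immediate if $\bar v_t\ge V_+$ for some $t$. Otherwise Step 4 applies with $n=T$, and (5) and (10) give
$$\eta\sum_{t=1}^T\bar v_t\ge\log p+\eta TV_+-\Lambda'-1/H\ge\eta T(V_+-\beta).$$
The last inequality uses $\Lambda\le(H-1)\log(1/p)$, which follows from (3).

By (8), we conclude that $\bar v_T\ge V_--\beta$. By Step 2 and (7),
$$\pi_TQ^*\ge\pi_Ty_T-\gamma\bar PD\ge\bar v_T-D.$$
Thus $V^*-\pi_TQ^*\le w+D+\beta$ at clean states. This also holds at the other states, where $w\ge H$.

Finally, $\|w\|\le H(\zeta+\xi+T\|D\|)$ and $\|D\|\le4H\xi+H^2\|\chi\|$. By (2),
$$J^*-J(\pi_T)\le H(\|w\|+\|D\|+\beta)\le H^2\zeta+H\beta+9H^3T\xi+2H^4T\|\chi\|.$$
Taking expectations and using (6) proves Theorem 2. ∎

**The left inequality of Theorem 3.** Choose
$$\eta=H^{-2},\qquad T=\Big\lceil\frac{4H^3(H\log(1/p)+3)}\epsilon\Big\rceil,\qquad \xi=\frac\epsilon{36H^3T},$$
$$\alpha=\min\Big\{\frac{b(\xi/H)}2,\ \frac{pe^{-\Lambda-2}}{2HT}\Big\},\qquad \delta=\frac{\epsilon\xi^2\alpha}{24CH^4T^2}.$$
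For a large enough universal $c$, we have $T\le K$, $1/K\le\xi/H$ and $\delta\ge K^{-1}\min\{e^{-\Lambda},b(1/K)\}$. If $\alpha=0$, the claimed bound is zero. Otherwise (1) holds, and each of the four terms in Theorem 2 is at most $\epsilon/4$. ∎

### A.4 Collapse: Theorem 1(ii) and the bound $\delta^*\le3H^3e^{-\Lambda}$

Let $\Delta\le1/H$. The MDP starts at $s_0$ and has two actions, with $\pi_0(a_1|\cdot)=p$.

* At $s_0$, action $a_1$ pays $0$ and leads to $s_1$. Action $a_2$ pays $1$ and leads to $s_2$.
* State $s_1$ is absorbing. There $a_1$ pays $1$ and $a_2$ pays $1-1/H$.
* State $s_2$ is absorbing, and both actions pay $1-(1+\Delta)/(\gamma H)$.

Action $a_1$ is optimal everywhere, with gap $\Delta$ at $s_0$. With $\mu$ uniform, the problem is $(p,0,3)$-covered. Let $z_t$ and $x_t$ be the logits of $a_1$ at $s_0$ and $s_1$, respectively. Then $z_0=x_0\le0$, and $z_t\le0$ implies $J^*-J(\pi_t)\ge\Delta/2$.

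**The exact run.** We have $x_t=x_0+t\eta/H$ and
$$v_t(s_1)=1-m(x_t)/H+\gamma v_{t-1}(s_1).$$
Put $A_t=q_t(s_0,a_2)-q_t(s_0,a_1)$ and $h(x)=\gamma m(x)-\Delta$. Substitution gives
$$z_t=z_{t-1}-\eta A_t,\qquad A_1=1,\qquad A_{t+1}=\gamma A_t+(1-\gamma)h(x_t).$$
Since $h\le1$ and $h(x_t)$ is nonincreasing in $t$, induction yields
$$A_t\ge h(x_{t-1})\ge-\Delta.\tag{12}$$

Let $k\ge0$ be the first index with $h(x_k)\le0$. It exists by (3). For $1\le t\le k$ we have $A_t>0$, and so $z_t\le0$. Comparing a left Riemann sum with its integral, and using (3) and $H\Delta\le1$,
$$\eta\sum_{t=1}^kA_t\ge H\int_{x_0}^\infty\max\{h,0\}\ge H\int_{x_0}^{\log H}h\ge\Lambda-1-(\log H-x_0).$$
Therefore
$$e^{z_k}\le\omega:=3He^{-\Lambda}.\tag{13}$$

**Proof of Theorem 1(ii).** For $t\ge k$, (12) gives $z_t\le\log\omega+\eta\Delta t$. This is nonpositive for $t\le(\Lambda-\log3H)/(\eta\Delta)$, which proves the iteration bound. Moreover,
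$$L_T(s_0,a_1)-L_T(s_0,a_2)=\eta\sum_{t=1}^T(A_t+\Delta)\ge\gamma\eta\sum_{t=1}^Tm(x_{t-1}).$$
The left side is nondecreasing in $T$, and its limit is at least $\gamma H\int_{x_0}^\infty m=\Lambda$. ∎

**The tolerance bound.** Take $\Delta=4\epsilon$. Let the critic be exact, except that $q_t(s_0,a_1)=0$ for $t>k$. No transition enters $s_0$, so no target changes. Since $q_t(s_0,a_2)\ge1$, the logit $z_t$ keeps decreasing. By (13), the critic is $H^2\omega$-accurate. Yet every iterate has suboptimality at least $2\epsilon$. Hence $\delta^*\le3H^3e^{-\Lambda}$. ∎

### A.5 Overestimation: the bound $\delta^*\le b(8\epsilon)$

Let $b(8\epsilon)<\delta\le1$, so that $g(\delta)>8\epsilon$.

**Case $\delta>4\epsilon$.** Use one state with two actions that pay $4\epsilon$ and $0$, the first having initial probability $p$. Let the critic understate the first action by $4\epsilon$. Its squared error is at most $16\epsilon^2\le\delta$. The actor never moves, and its suboptimality is at least $2\epsilon$.

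**Case $\delta\le4\epsilon$.** Use the following MDP, started at $s_0$, with $\mu$ uniform.

* At $s_0$, action $a_1$ pays $0$ and leads to $s_1$. Action $a_2$ pays $3\epsilon$ and leads to $s_2$. Set $\pi_0(a_1|s_0)=p$.
* State $s_1$ is absorbing, and both actions pay $1/2+\epsilon$.
* State $s_2$ is absorbing, and both actions pay $1/2$. Set $\pi_0(a_2|s_2)=\delta$.

At $s_0$, action $a_1$ is optimal with gap $(H-4)\epsilon\ge4\epsilon$. The problem is $(p,0,3)$-covered.

Let the critic be exact except at $(s_2,a_2)$, where its error is $-1/2$ for odd $t$ and $+1/2$ for even $t$. Its values stay in $[0,H]$. For every $\eta$, the probability $\pi_t(a_2|s_2)$ equals $\delta$ at even times and is smaller at odd times. The critic is therefore $\delta$-accurate.

We can write $v_t(s_2)=1/2+\gamma v_{t-1}(s_2)+o_t$. At odd times, $o_t\ge-\delta/2\ge-2\epsilon$ by Lemma 1(a). At even times, $o_t=g(\delta)/2\ge4\epsilon$. The difference $E_t=v_t(s_2)-v_t(s_1)$ satisfies
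$$E_0=0,\qquad E_t=\gamma E_{t-1}+o_t-\epsilon.$$
By induction, $E_t\ge-3\epsilon$ at odd times and $E_t\ge0$ at even times. Consequently,
$$q_t(s_0,a_2)-q_t(s_0,a_1)=3\epsilon+\gamma E_{t-1}\ge0.$$
Thus $\pi_t(a_1|s_0)\le1/2$ for all $t$, and the suboptimality is always at least $2\epsilon$. This completes the proof of Theorem 3. ∎

### A.6 The corollaries

Corollary 1 follows by substituting the table into Theorem 3.

**Proof of Corollary 2.** The tolerance bounds in A.4 and A.5 use only three properties of $\rho$: it commutes with adding constants, it lies between the mean and the maximum, and it takes the stated value on two actions with a given gap. For two actions with gap $c_0$, softmax improvement multiplies the odds of the better action by $e^{\lambda c_0}$. It therefore acts on them as the expectile with $\kappa=e^{\lambda c_0}$.

If $\lambda\le H$, use A.4, where the gap at $s_1$ is $1/H$. Then $\kappa\le e$, and the corresponding $\Lambda$ is at least $(H-1)\log(1+1/e)\ge0.3(H-1)$.

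If $\lambda>H$, use A.5, where the gap at $s_2$ is $1/2$. Then $\kappa\ge e^{H/2}$, and $\delta^*\le16\epsilon/\kappa\le e^{-H/2}$. Both cases imply the claim. ∎

**Proof of Corollary 3(i).** We use Theorem 11.3 of Györfi et al. (2002) in the following form. Suppose that the responses are bounded by $H$ and the regression function lies in a $d$-dimensional linear space. Then least squares on $n$ independent samples, truncated to $[-H,H]$, has expected squared error $O(H^2d(1+\log n)/n)$ under the sampling distribution.

Further clipping to $[0,\gamma H]$ cannot increase the error. Apply this bound at each iteration, conditionally on the past. For the stated operators, Theorem 3 requires only inverse-polynomial $\delta$ and polynomial $T$. ∎

**Proof of Corollary 3(ii).** Use the MDP of A.4 with $\Delta=4\epsilon$. Take as features the indicators of the three sets
$$\{(s_0,a_1)\},\qquad \{s_1\}\times\mathcal A,\qquad \{(s_0,a_2)\}\cup(\{s_2\}\times\mathcal A).$$
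The next state is constant on each set, so every $Pv$ lies in their span. The least-squares critic is exact, except that $q_t(s_0,a_1)=0$ whenever $a_1$ is not drawn at $s_0$. This can only lower $z_t$. Hence $z_t\le0$ for $t\le k$, and (13) still holds.

After time $k$, the logit rises by at most $\eta$ when $a_1$ is drawn at $s_0$, and falls by at least $\eta$ otherwise. The conditional probability of such a draw in iteration $t+1$ is at most $ne^{z_t}$.

Suppose that $\eta\le1$. While $e^{z_t}\le1/(4n)$,
$$\mathbb E\big[e^{z_{t+1}-z_t}\mid\text{past}\big]\le\tfrac14e^\eta+\tfrac34e^{-\eta}\le1.$$
So $(e^{z_t})_{t\ge k}$, stopped when it first exceeds $1/(4n)$, is a nonnegative supermartingale. It exceeds that level with probability at most $4n\omega$.

Suppose instead that $\eta>1$. A union bound over the time of the first draw shows that $a_1$ is ever drawn again at $s_0$ with probability at most $n\omega\sum_{j\ge0}e^{-j}\le2n\omega$.

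By hypothesis, $4n\omega\le1/2$. In either case, with probability at least $1/2$ we have $z_t\le0$ for all $t$, and then every iterate has suboptimality at least $2\epsilon$. ∎
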